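# Maximizing smooth increasing functions of linear forms when the Pareto border is short: a quasi-polynomial algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of $F(l_1(\mathbf x),\dots,l_d(\mathbf x))$, where the $l_i$ are linear functions of $n$ binary variables with bounded coefficients and $d$ is fixed. Suppose that $F$ has bounded first and second derivatives, and that its first partial derivatives are bounded below by a positive constant. We show that an $\epsilon$-optimal solution can be found in time $\mathrm{poly}(n,\log\frac1\epsilon)\,P^{\log_2\log_2(1/\epsilon)+2}$, where $P$ is the number of Pareto-optimal points. These points are never listed. The same holds for paths in acyclic digraphs. When $F$ is a fixed polynomial, the exact optimum is obtained in time quasi-polynomial in $P$ and the input length.

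Under the Exponential Time Hypothesis the order of the exponent is optimal, already for the product of two linear functions. Both bounds apply to finding the disjunction of categorical predicates that separates the most positive–negative pairs, when the optimum is bounded away from $1/2$ from above.

## 1 Introduction

Suppose that a categorical attribute divides a data set $D=D^+\cup D^-$ into $n$ categories, and that category $i$ holds a fraction $a_i$ of the positive examples and a fraction $b_i$ of the negative ones. A vector $\mathbf x\in\{0,1\}^n$ describes a disjunction of categories, which covers the fractions $X=\sum a_ix_i$ and $Y=\sum b_ix_i$. The proportion of positive–negative pairs that it separates is
$$\zeta=X(1-Y)+Y(1-X)=\tfrac12+2\left(X-\tfrac12\right)\left(\tfrac12-Y\right).$$
Maximizing $\zeta$ led Boros and Meñkov [4] to the problem
$$\max_{\mathbf x\in\{0,1\}^n}F(l_1(\mathbf x),l_2(\mathbf x)),\tag{1}$$
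which is NP-hard even for $F(X,Y)=XY$ [5]. Under monotonicity and smoothness conditions, they solve (1) in pseudo-polynomial time and approximate it within $\epsilon$ in time $O(n\log n+2^{C/\sqrt\epsilon}n)$. General schemes [1, 7, 10] have running times polynomial in $1/\epsilon$. All these bounds become exponential when the coefficients are written in binary and the exact optimum is wanted.

The continuous relaxation of (1) is solved in [4] by tracing the border of a polygon, which is fast because the border has few corners. For increasing $F$, the discrete counterpart of this border is the set of undominated, or Pareto-optimal, points. It is often small; for random knapsack instances its expected size is polynomial [2]. This paper asks whether a short border is enough to make the discrete problem easy.

The obvious approach is to list the border. However, the standard algorithm for this, due to Nemhauser and Ullmann [8], is not polynomial in the size of its output [9]. For paths in acyclic digraphs, it is coNP-hard even to decide whether two given points form the whole border [3]. Small approximate borders can be computed, but in time depending polynomially on $1/\epsilon$ [12]. We show that a smooth objective can be maximized without listing the border, and we determine the cost of doing so up to a constant factor in the exponent.

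We work with paths, which needs no extra effort. Take an acyclic digraph with $m\ge2$ arcs, each lying on a path from a source $s$ to a sink $t$. Arc $e$ carries a vector $v_e\in\mathbb Q^d$ with $\|v_e\|\le1$, where $\|\cdot\|$ is the maximum norm. Let $v(Q)$ be the sum of these vectors along a path $Q$. Put
$$\Delta=\{v(Q)\mid Q\text{ is an }s\text{–}t\text{ path}\},\qquad\Omega=\operatorname{conv}\Delta,$$
and consider the problem
$$F^*=\max_{y\in\Delta}F(y).\tag{2}$$
After scaling, (1) is the case of a chain with two parallel arcs for each variable and one arc for the constant terms.

A path, or its vector $y$, is *$\eta$-optimal* if $F(y)\ge F^*-\eta$. The *border* is the set of componentwise maximal points of $\Delta$. A set $\Pi\subseteq\Delta$ is an *$\epsilon$-border* if for every $y\in\Delta$ some $z\in\Pi$ satisfies $z_i\ge y_i-\epsilon$ for all $i$. The border is an $\epsilon$-border for every $\epsilon$.

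## 2 Main Results

In Sections 3 and 4 we give an algorithm for (2). Throughout, $0<\gamma\le1\le K$, $0<\epsilon\le1/2$, and
$$J=\lceil\log_2\log_2(1/\epsilon)\rceil.$$

**Theorem 1** *Assume that $F$ satisfies the following conditions.*

**(S)** *$F$ is twice continuously differentiable in a neighborhood of $\Omega$, and on $\Omega$ we have $\sum_i|\partial_iF|\le K$ and $\sum_{i,j}|\partial_i\partial_jF|\le K$.*

**(M⁺)** *On $\Omega$ we have $\partial_iF\ge\gamma$ for every $i$.*

*Let $P$ be the smallest size of an $\epsilon$-border. Given $K$ and $\epsilon$, a deterministic algorithm finds an $\epsilon$-optimal path with*
$$(mK/\gamma)^{O(d)}\,\log^{O(1)}(1/\epsilon)\;P^{J+1}$$
*arithmetic operations and evaluations of $F$.*

The algorithm needs neither $P$ nor $\gamma$. Since $P^{J+1}\le P^2(\log_2\frac1\epsilon)^{\log_2P}$, the dependence on $1/\epsilon$ is polylogarithmic when $P$ is bounded.

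**Corollary 1** *Fix $d$ and a polynomial $F$ with rational coefficients. An instance of (2) of length $N$ that satisfies (M⁺) and has $P$ border points can be solved exactly in time $(N/\gamma)^{O(1)}P^{\log_2N+O(1)}$.*

Monotonicity alone would not suffice. In the instances of [3], the border has two points unless a given knapsack problem is feasible. After a shift and a scaling, feasibility is decided by maximizing $\min(y_1,y_2)$. A bound as in Corollary 1 for this function would be polynomial on the infeasible instances, and would therefore imply $\mathsf P=\mathsf{NP}$.

For disjunctions, the data are given by the numbers of positive and negative examples in each category, written in binary. Here $P$ denotes the number of undominated pairs $(X,1-Y)$.

**Corollary 2** *If the maximum of $\zeta$ is at least $\frac12+2\gamma$, then a best disjunction can be found in time*
$$\left(n\log|D|/\gamma\right)^{O(1)}P^{\log_2\log_2|D|+3}.$$

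In Sections 5 and 6 we show that these exponents have the right order. We use the Exponential Time Hypothesis (ETH) in the following equivalent form [6]: 3-SAT cannot be solved in time $2^{o(\nu)}$, where $\nu$ is the number of variables plus the number of clauses.

**Theorem 2** *Assume ETH.*

*(i) No algorithm maximizes $l_1(\mathbf x)l_2(\mathbf x)$ over $\{0,1\}^n$ in time $(NP)^{o(\log N)}$, where $N$ is the input length and $P$ is the size of the border. This holds even if $l_1$ and $l_2$ take all their values in $[1/5,1/3]$.*

*(ii) No algorithm finds a best disjunction in time $(nP\log|D|)^{o(\log\log|D|)}$, even if the maximum of $\zeta$ is at least $3/5$.*

The instances in (i) satisfy (S) and (M⁺) with $K=2$ and $\gamma=1/5$. Hence, under ETH, the exponent $J+1$ in Theorem 1 cannot be replaced by $o(J)$. We do not determine the best constant factor in the exponent.

## 3 Partial sums of near-optimal solutions

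We use monotonicity only through the following condition, in which $\Pi$ is a set of at most $P$ points.

**(R)** *For every $\eta\in[\epsilon,\gamma]$, every $\eta$-optimal point of $\Delta$ is within distance $\eta/\gamma$ of $\Pi$.*

Condition (R) concerns complete solutions, whereas dynamic programming stores partial ones. The next lemma passes from the former to the latter. Exchanging the ends of two near-optimal paths causes only a second-order loss. (Lemma 3 of [4] uses a second-order estimate of a similar kind for rounding.) Condition (R) turns this into a squaring of the uncertainty about the partial sum.

**Lemma 1** *Assume (S) and (R), and put $\kappa=K/\gamma$. Let $\gamma\rho\ge\epsilon$, and let $u$ be a node. The $\gamma\rho$-optimal paths through $u$ can be divided into at most $(33\kappa m)^dP^{J+1}$ groups so that, within each group, the vectors of the segments from $s$ to $u$ form a set of diameter at most $8\rho$.*

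**Proof.** Write the vector of a path through $u$ as $\pi+\sigma$, where $\pi$ belongs to the segment before $u$ and $\sigma$ to the segment after $u$. The *width* of a group is the diameter of its set of vectors $\pi$. Define
$$r_j=2^{-2^j}/(8\kappa),\qquad\text{so that}\quad r_0=\frac1{16\kappa},\quad r_{j+1}=8\kappa r_j^2.$$

Since $\pi\in[-m,m]^d$, we can form at most $(33\kappa m)^d$ groups of width at most $r_0$. If $8\rho\ge r_0$, we are done. Otherwise $\gamma\rho\le\gamma$, and (R) applies. Split each group into at most $P$ parts according to a point of $\Pi$ within distance $\rho$ of $\pi+\sigma$. From now on, the vectors $\pi+\sigma$ in any one group differ by at most $2\rho$.

Consider a group of width at most $r$, where $8\rho\le r\le r_0$, and fix a member $(\pi_0,\sigma_0)$. Every member $(\pi,\sigma)$ satisfies
$$\|\pi-\pi_0\|\le r,\qquad\|\sigma-\sigma_0\|\le r+2\rho\le2r.$$
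As the digraph is acyclic, $\pi+\sigma_0$ and $\pi_0+\sigma$ also belong to $\Delta$. The four points span a parallelogram in $\Omega$. Integrating the mixed second derivative over it, we get from (S)
$$F(\pi+\sigma_0)+F(\pi_0+\sigma)\ge F(\pi+\sigma)+F(\pi_0+\sigma_0)-2Kr^2.$$
Since $F(\pi_0+\sigma)\le F^*$, the point $\pi+\sigma_0$ is $\eta$-optimal for $\eta=\gamma(2\rho+2\kappa r^2)\in[\epsilon,\gamma]$. By (R), $\pi$ is within $2\rho+2\kappa r^2$ of one of the points $z-\sigma_0$, $z\in\Pi$. Thus the group splits into at most $P$ groups of width at most
$$4\rho+4\kappa r^2\le\max\{8\rho,\,8\kappa r^2\}.$$

We have $8\kappa(8\rho)^2\le8\kappa r_0\cdot8\rho=4\rho$. By induction, after $j$ rounds of splitting every group has width at most $\max\{8\rho,r_j\}$. Finally, $r_J\le2^{-2^J}\le\epsilon\le\rho$, so $J$ rounds suffice. □

## 4 A scaling algorithm

The algorithm rounds the coefficients, as the usual approximation schemes do, and refines the rounding one bit at a time. This is a form of coarse-to-fine dynamic programming [11]. What is new is the bound on the number of states that survive.

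In phase $j$ let $h=2^{-j}$ and $v^j_e=h\lfloor v_e/h\rfloor$, rounded componentwise. Every path $Q$ satisfies
$$v(Q)-v^j(Q)\in[0,mh]^d,\qquad v^j(Q)-v^{j-1}(Q)\in h\{0,\dots,m\}^d,\tag{3}$$
the latter for $j\ge1$. A *state* is a pair $(u,y)$ consisting of a node $u$ and a label $y\in h\mathbb Z^d$.

> **Algorithm A**
>
> **Input:** The digraph, the vectors $v_e$, an oracle for $F$, and the numbers $K,\epsilon$.
>
> **Step 1:** Set $j=0$, and let $C_0$ consist of all states with $\|y\|\le m$.
>
> **Step 2:** Form a digraph on $C_j$. For every arc $e=(u,u')$, join $(u,y)$ to $(u',y+v_e^j)$ whenever both states are in $C_j$.
>
> **Step 3:** For each state $(t,y)$ reachable from $(s,0)$, choose one path reaching it. The *value* of the state is $F(v(Q))$, where $Q$ is the corresponding $s$–$t$ path. Let $F_j$ be the largest value.
>
> **Step 4:** If $Kmh\le\epsilon$, stop. Otherwise, let $R_j$ consist of the states lying on paths from $(s,0)$ to states $(t,y)$ of value at least $F_j-Kmh$.
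>
> **Step 5:** Set $C_{j+1}=\{(u,y+\frac h2\xi)\mid(u,y)\in R_j,\ \xi\in\{0,\dots,m\}^d\}$. Increase $j$ and return to Step 2.
>
> **Output:** A path of value $F_j$.

**Lemma 2** *Under (S) and (R), Algorithm A returns an $\epsilon$-optimal path after $(mK/\gamma)^{O(d)}\log^{O(1)}(1/\epsilon)P^{J+1}$ operations and evaluations of $F$.*

**Proof.** By (3) and (S), the values of $F$ on two $s$–$t$ paths with the same rounded vector differ by at most $Kmh$.

Fix an optimal path. We show by induction that all its states in phase $j$ belong to $C_j$. This is clear for $j=0$. If it holds for $j$, then the final state of the path has value at least $F^*-Kmh$. Hence
$$F^*-Kmh\le F_j\le F^*.\tag{4}$$
Unless the algorithm stops, all states of the path therefore enter $R_j$, and by (3) its states in the next phase belong to $C_{j+1}$. Inequality (4) also shows that the output is $\epsilon$-optimal.

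Next we bound $|R_j|$. Every state in $R_j$ lies on a path of value at least
$$F_j-2Kmh\ge F^*-3Kmh.$$
Apply Lemma 1 with $\rho=3\kappa mh$. This is allowed because $Kmh>\epsilon$ whenever $R_j$ is formed. By (3), the labels at $u$ of the paths in one group lie in a cube of side $8\rho+mh\le25\kappa mh$. Such a cube contains at most $(26\kappa m)^d$ points of $h\mathbb Z^d$. There are at most $m+1$ nodes, so
$$|R_j|\le(m+1)(26\kappa m)^d(33\kappa m)^dP^{J+1}.$$

We have $|C_0|\le(m+1)(2m+1)^d$ and $|C_{j+1}|\le(m+1)^d|R_j|$. Each state has at most $m$ outgoing arcs. States can be stored in a trie with keys of $O(d\log(Km/\epsilon))$ bits, and Steps 3 and 4 are graph searches. There are $O(\log(Km/\epsilon))$ phases, and the bound follows. □

**Proof of Theorem 1.** Let $\Pi$ be a smallest $\epsilon$-border, and let $y$ be $\eta$-optimal with $\eta\ge\epsilon$. Choose $z\in\Pi$ with $z_i\ge y_i-\epsilon$ for all $i$. By the mean value theorem, (S) and (M⁺),
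$$\eta\ge F(z)-F(y)\ge\gamma\sum_i\max\{z_i-y_i,0\}-K\epsilon.$$
Hence $\|z-y\|\le2K\eta/\gamma$. Thus (R) holds with $\gamma/(2K)$ in place of $\gamma$, and Lemma 2 applies. □

**Proof of Corollary 1.** Since $\Omega\subseteq[-m,m]^d$, condition (S) holds with $K=m^{O(1)}$. The coordinates of the points of $\Delta$ have a common denominator of size $2^{O(N)}$, so distinct values of $F$ on $\Delta$ differ by at least $2^{-O(N)}$. Apply Theorem 1 with a smaller $\epsilon$ of the same form. □

**Proof of Corollary 2.** The function $\zeta$ satisfies (S) on $[0,1]^2$ with $K=4$. Let $\Pi$ consist of the points $(X,Y)$ for which $(X,1-Y)$ is undominated, together with their reflections $(1-X,1-Y)$. Then $|\Pi|\le2P$.

If $(X,Y)$ is $\eta$-optimal with $\eta\le\gamma$, then $2(X-\frac12)(\frac12-Y)\ge\gamma$. The two factors therefore have the same sign and absolute values at least $\gamma$. Complementing the disjunction reflects the point and preserves $\zeta$, so we may assume that both are positive. Take an undominated point with $X'\ge X$ and $Y'\le Y$. Then
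$$\eta\ge\zeta(X',Y')-\zeta(X,Y)\ge2\gamma\,[(X'-X)+(Y-Y')],$$
which proves (R).

The values of $\zeta$ are multiples of $1/(|D^+||D^-|)$, so Lemma 2 with $\epsilon=|D|^{-2}$ gives an exact optimum. Here $J\le\log_2\log_2|D|+2$ and $2^{J+1}=O(\log|D|)$. □

## 5 Confining many solutions to a single weight

For the lower bound we must hide exponentially many solutions behind a short border. For paths, this is done in [3] by adding two dominating alternatives. We borrow that idea. In problem (1), however, there are no constraints to make alternatives mutually exclusive, and all their combinations must be controlled. That is the purpose of this section.

Consider items $1,\dots,q$ with weights $w_i$ and costs $c_i$, of which the first $p$ are *marked*. A set of items is *cheapest* if it has minimum cost among the sets of the same weight. Its *trace* is the vector $\xi\in\{0,1\}^p$ recording which marked items it contains.

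**Lemma 3** *Let $2\le p\le R$ and $A_1,\dots,A_p,B\in\{0,\dots,R\}^4$. Suppose that:*

- *every $A_j$ has a positive first coordinate;*
- *every hyperplane through the origin contains $A_j$ for at most ten indices $j$;*
- *the equation $\sum_j\xi_jA_j=B$ has a binary solution.*

*Then in time $R^{O(1)}$ we can construct items with nonzero integer weights and positive integer costs, together with integers $u^*$ and $\theta$, all bounded by $R^{O(1)}$, such that:*

*(a) the cheapest sets of weight $u^*$ have cost $\theta$, and their traces are exactly the binary solutions of $\sum_j\xi_jA_j=B$;*

*(b) the cheapest sets of all other weights together have only $O(p^4)$ different traces.*

**Proof.** Put
$$M=24R^4,\qquad S=(2M+1)pR,\qquad T=100S,\qquad H=3(T+S).$$
Each item will have a vector $y\in\mathbb Z^4$, and its weight will be
$$\omega(y)=y_1+Hy_2+H^2y_3+H^3y_4.$$
Reducing successively modulo $H$ shows that
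$$\omega(y)=0\ \text{ and }\ |y_1|,|y_2|,|y_3|<H\quad\Longrightarrow\quad y=0.\tag{5}$$

Let $e_1,\dots,e_4$ be the unit vectors and $\Sigma=\sum_jA_j$. Define
$$y^*=M\Sigma+B+T(e_1+e_2+e_3),\qquad u^*=\omega(y^*),$$
$$z^k=(2M+1)\Sigma+Te_k\qquad(k=1,2,3).$$
For an integer $\Lambda$ specified below, put
$$\lambda(y)=\Lambda(y_1+y_2+y_3),\qquad\tau=T\Lambda,\qquad\theta=\lambda(y^*)-Mp-1.5\tau.$$
Since $Mp\le\lambda(M\Sigma+B)\le3S\Lambda$, we have $1.5\tau\le\theta\le1.53\tau$. We use two boxes of integer points,
$$\mathcal B_1=[0,T+S]^3\times[-M,S+M],\qquad\mathcal B_2=[0,H-1]^3\times[-M,S+M].$$

The items are as follows.

| Items | Vector | Cost |
|---|---|---|
| marked item $j$ | $A_j$ | $\lambda(A_j)$ |
| $M$ *lower copies* of each $j$ | $A_j$ | $\lambda(A_j)-1$ |
| $M$ *upper copies* of each $j$ | $A_j$ | $\lambda(A_j)+1$ |
| $T$ *units* for each $k\le3$ | $e_k$ | $\Lambda/2$ |
| $N_0$ *shifts* of each sign | $\pm e_4$ | $M+1$ |
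| one *detour* for each $k\le3$ and $y\in\mathcal B_1$ with $y_k<y_k^*$ | $y-z^k$ | $0.8\tau$ |
| one *shortcut* for each $y\in\mathcal B_2\setminus\{0,y^*\}$ | $y$ | $\theta-1$ |

Let $W$ be the sum of the absolute weights of all items other than shifts. It does not depend on $\Lambda$. Set
$$N_0=W+M+2,\qquad\Lambda=10(M+1)N_0.$$
All quantities are bounded by $R^{O(1)}$, and all costs are integers of size at least 2. Since $B\le\Sigma$, we have $y_k^*\le z_k^k$, so no item has vector zero. By (5), no item has weight zero.

Call a set *basic* if it contains no detour and no shortcut. The first three coordinates of its vector $y$ lie in $[0,T+S]$, and $y_k\le z_k^k$ for $k\le3$. Comparing the cost of each item with the value of $\lambda$ on its vector gives
$$\text{cost}\ge\theta+\lambda(y-y^*).\tag{6}$$
Equality holds exactly when the set contains all lower copies and all units, and no upper copy or shift. Also, $z^k$ is the vector of the basic set consisting of all marked items, all copies, and the units of type $k$. This set costs at most $0.53\tau$.

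*Proof of (a).* Consider a set of weight $u^*$ and cost at most $\theta$.

It contains no shortcut: a shortcut alone has the wrong weight by (5), and together with any other item it costs more than $\theta$. It cannot contain two detours, since they cost $1.6\tau$. Suppose that it consists of one detour $y-z^k$ and a basic set. Then the $k$-th coordinate of its vector is at most $y_k<y_k^*$. Each of its first three coordinates differs from that of $y^*$ by at most $2(T+S)<H$. By (5), its weight is not $u^*$.

The set is therefore basic, and its vector is $y^*$ by (5). Equality must hold in (6), so its trace satisfies $\sum\xi_jA_j=B$. Conversely, any solution of this equation, together with all lower copies and all units, has weight $u^*$ and cost $\theta$.

*Proof of (b).* For a trace $\xi$, put $\widehat A_j=(1-2\xi_j)A_j$. Call $\xi$ *spanning* if the cone generated by the $\widehat A_j$ is $\mathbb R^4$.

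If $\xi$ is not spanning, some nonzero linear functional is nonnegative on all $\widehat A_j$. Its signs on $A_1,\dots,A_p$ determine all but at most ten entries of $\xi$. An arrangement of $p$ hyperplanes in $\mathbb R^4$ has $O(p^4)$ faces, so there are $O(p^4)$ such traces. It remains to prove that a cheapest set $I$ with a spanning trace has weight $u^*$.

If $\xi_j=0$, then $I$ contains no upper copy of $j$, since the marked item would be a cheaper replacement. Similarly, if $\xi_j=1$, then $I$ contains all lower copies of $j$. In either case, for $0\le\mu\le M$ we can change the vector of $I$ by $\mu\widehat A_j$, at a change in cost of $\mu\lambda(\widehat A_j)+\mu$.

Let $e$ be one of the vectors $\pm e_1,\dots,\pm e_4$. By Carathéodory's theorem, $e$ is a nonnegative combination of four linearly independent vectors $\widehat A_j$. Cramer's rule then gives nonnegative integers $\mu_j$ and an integer $\mu_0$ with
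$$\mu_0e=\sum_j\mu_j\widehat A_j,\qquad1\le\mu_0\le24R^4=M,\qquad\sum_j\mu_j\le24R^3\le M.$$
Thus, using only copies, we can change the vector of $I$ by $\mu_0e$ while changing its cost by at most $\mu_0\lambda(e)+M$. This has two consequences.

1. *$I$ omits fewer than $M$ units of each type.* Otherwise, take $e=-e_k$ and add $\mu_0$ units of type $k$. The weight is preserved, and the cost changes by at most $M-\Lambda/2<0$.
2. *$I$ contains fewer than $M$ shifts of each sign.* Otherwise, replace $\mu_0$ shifts with vector $e=\pm e_4$ by the corresponding change of copies. The cost changes by at most $M-(M+1)<0$.

By 1, the units in $I$ cost at least $1.48\tau$. By 2, the weight of $I$ has absolute value at most $W+MH^3$. This weight is also attained by one shortcut with $y_4=-1$ and at most $N_0$ shifts. Hence $I$ costs at most $\theta+(M+1)N_0\le1.63\tau$. It follows that $I$ is basic, and that its vector $y$ is a nonzero point of $\mathcal B_1$.

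Suppose that $y\ne y^*$. Comparing $I$ with the shortcut $y$ shows that $I$ costs less than $\theta$. By (6), $y_k<y^*_k$ for some $k\le3$. The detour $y-z^k$, together with the basic set described above for $z^k$, has vector $y$ and costs at most $1.33\tau$. This is less than the cost of $I$, a contradiction. Thus $y=y^*$. □

## 6 A matching lower bound

The construction reverses the proof of Lemma 1. At each of a sequence of doubly exponentially decreasing scales, a small number of points conceal the violation of one equation.

**Proof of Theorem 2.** Take a 3-CNF formula with $\nu$ variables and clauses in total, and put $k=\lceil\sqrt\nu\rceil$.

*Equations.* Introduce one pair of binary unknowns for each variable, representing its two literals, and two further pairs for each clause. Let $f\le2\nu$ be the number of pairs. Require each pair to sum to 1. For each clause, require its three literals and the first members of its two pairs to sum to 3. These at most $3\nu$ equations are solvable exactly when the formula is satisfiable.

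Both sides of each equation lie between 0 and 5. We may therefore pack them, in the standard way, as base-6 digits of $k$ equations
$$E_r\xi=\phi_r\qquad(r=1,\dots,k).\tag{7}$$
The coefficients are nonnegative. Their sum in each equation, and each $\phi_r$, is at most $R_0=6^{3k}$.

*Marked items.* A *guard* is a pair $(r,v)$ of integers with $1\le r\le k$ and $0<|v|\le R_0$. Number the $g=2kR_0$ guards by $j=f+1,\dots,f+g$. Put
$$a(j)=(1,j,j^2,j^3),\qquad Z=(2f+g+1)^3,\qquad B=(Z,Z,Z,Z)+\sum_{j\le f}a(j).$$
The marked items are:

- the two unknowns of each pair $j\le f$, both with vector $a(j)$;
- an *anchor* with vector $(Z,Z,Z,Z)$;
- for each guard $j$, a *head* with vector $B-a(j)$ and a *tail* with vector $a(j)$.

For a nonzero linear functional $\psi$, the polynomial $\psi(a(j))$ in $j$ has at most three roots. So does $\psi(B-a(j))$, which cannot vanish identically because $B_1\ne1$. A hyperplane through the origin therefore contains the vectors of at most $6+3+1=10$ marked items.

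Consider a set of marked items whose vectors sum to $B$. The first coordinate shows that it contains exactly one item among the anchor and the heads. If this is a head, the rest of the set is its tail. In the other direction, each head with its tail sums to $B$, and so does the anchor with any choice of one unknown from each pair.

Apply Lemma 3 with $R=2^{O(k)}$, obtaining $q$ items and the data $w,c,u^*,\theta$.

*The linear functions.* Let $L=2^{O(k)}$ be an even integer that is at least $100$, $10R_0$, $\sum|w_i|$ and $\sum c_i$. Put
$$\alpha=L^{-3},\qquad\delta_1=\alpha^9,\qquad\delta_{r+1}=\delta_r^3.$$
Assign numbers $t_i$ and $\beta_i$ to the items as follows:

- unknown $i$ has $t_i=\sum_r\delta_rE_{ri}$;
- the anchor has $t_i=-\sum_r\delta_r\phi_r$;
- the head of guard $(r,v)$ has $t_i=v\delta_r$ and $\beta_i=2R_0\delta_{r+1}$.

All other values are zero. Since $q\le L$, we have
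$$\sum_i(|t_i|+\beta_i)\le L^2\delta_1\le\alpha^8.\tag{8}$$
For $\mathbf x\in\{0,1\}^q$, define
$$U=\alpha(w\cdot\mathbf x-u^*)+t\cdot\mathbf x,\qquad V=\beta\cdot\mathbf x-\alpha^3(c\cdot\mathbf x-\theta),$$
$$l_1=\tfrac14+V+U,\qquad l_2=\tfrac14+V-U.$$
Then $|V|\le\alpha^2/8$, both $l_1$ and $l_2$ are always within $1/1000$ of $1/4$, and
$$l_1l_2=\tfrac1{16}+\tfrac12V+V^2-U^2.$$

*The optimum.* By Lemma 3(a), there are four cases.

1. If $w\cdot\mathbf x\ne u^*$, then $U^2\ge\alpha^2/4>|V|$. Hence $l_1l_2<1/16$.
2. If $w\cdot\mathbf x=u^*$ and $c\cdot\mathbf x>\theta$, then $-\frac12<V<0$ by (8). Again $l_1l_2<1/16$.
3. If $\mathbf x$ is cheapest of weight $u^*$ and contains the head of guard $(r,v)$, then $U=v\delta_r$ and $V=2R_0\delta_r^3<U^2$. Again $l_1l_2<1/16$.
4. If $\mathbf x$ is cheapest of weight $u^*$ and contains the anchor, then $V=0$ and $U=\sum_r\delta_r(E_r\xi-\phi_r)$, where $\xi$ records the chosen unknowns.

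In case 4, if $\xi$ solves (7), then $l_1=l_2=1/4$. Otherwise, let $r$ be the first violated equation and put $v=E_r\xi-\phi_r$. Then
$$|U-v\delta_r|\le2R_0\delta_{r+1}<\delta_r.\tag{9}$$
Thus $U\ne0$ and $l_1l_2<1/16$. Every solution of (7) occurs in case 4. Consequently, the maximum of $l_1l_2$ is at least $1/16$ exactly when the formula is satisfiable.

*The border.* Replacing a set that is not cheapest by a cheapest set of the same weight increases both $l_1$ and $l_2$ by at least $\alpha^3-\alpha^8>0$. Hence only cheapest sets contribute to the border. For these, the point $(l_1,l_2)$ is determined by the weight and the trace. By Lemma 3(b), weights other than $u^*$ contribute $O(Lp^4)$ points.

At weight $u^*$, the first inequality in (9) says that any point from case 4 that violates (7) is dominated by, or equal to, the point of guard $(r,v)$. This weight therefore contributes at most $g+1$ points. Altogether, $P=2^{O(k)}$.

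All coefficients are multiples of $\delta_{k+1}=L^{-3^{k+3}}$. The instance thus has length $N=2^{\Theta(k)}$ and can be built in time $2^{O(k)}$. An algorithm as in (i) would decide satisfiability in time $2^{o(k^2)}=2^{o(\nu)}$. This proves (i).

*The data set.* The coefficient of $x_i$ in $l_1$ has the sign of $w_i$, and its coefficient in $l_2$ has the opposite sign. After complementing the variables with $w_i<0$, we can write
$$l_1=l_1(\mathbf 0)+\sum_{i\le q}a_ix_i,\qquad l_2=l_2(\mathbf 0)-\sum_{i\le q}b_ix_i,$$
where $a_i,b_i>0$ and $\sum a_i,\sum b_i\le1/500$. Regard the pairs $(a_i,b_i)$ as categories, and add two more:
$$(a_{q+1},b_{q+1})=\left(\tfrac12+l_1(\mathbf 0),\ \tfrac12-l_2(\mathbf 0)\right),\qquad(a_{q+2},b_{q+2})=\left(\tfrac12-l_1(\mathbf 1),\ \tfrac12+l_2(\mathbf 1)\right).$$
All fractions are positive, and each of the two totals is 1. They describe a data set with $|D^+|=|D^-|=1/\delta_{k+1}$.

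A disjunction containing category $q+1$ but not $q+2$ has $\zeta=\frac12+2l_1l_2>3/5$. One containing neither has $\zeta\le1/250$. All remaining disjunctions are complements of these. Hence the maximum of $\zeta$ exceeds $3/5$, and it is at least $5/8$ exactly when the formula is satisfiable.

An undominated disjunction is also undominated on the first $q$ categories, so the two added categories multiply the size of the border by at most four. Thus $n$, $P$ and $\log|D|$ are all $2^{O(k)}$, and $\log\log|D|=\Theta(k)$. An algorithm as in (ii) would again decide satisfiability in time $2^{o(\nu)}$. □
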